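\documentclass{article}

\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\data}{\mathsf{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}

\title{Optimal and exact recovery of measure flows\\ from path-independent sensor trajectories}
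\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the reconstruction of a flow of probability measures from local averages recorded by moving sensors. Mis and de Hoop showed that, for a flow in a finite-dimensional Bayes Hilbert subspace, one sensor makes the linearized problem observable along a trajectory that depends on the unknown flow. We construct trajectories that do not depend on the flow, prove global stability for the nonlinear problem, and obtain matching lower bounds.

On the infinite-dimensional path space with spatial smoothness $s>d$, the best worst-case error for $r$ sensors of width $w$ and speed $V$ at noise level $\delta$ has order $\delta+w^s+\min\{r^{-s/d},(rV)^{-s/(s+d-1)}\}$. In a subspace of finite dimension at least two, it has order $\delta+V^{-1}$ for one sensor of fixed small width. In particular, no trajectory of finite kinetic energy identifies every flow.

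Exact recovery becomes possible immediately beyond finite energy. A single arbitrarily short trajectory, lying in $W^{1,p}$ for every $p<2$, identifies every flow in a compact analytic exponential family. With a Gaussian kernel it identifies every flow in the infinite-dimensional class. Finally, an explicit $\alpha$-H\"older trajectory gives H\"older stability with exponent $(1-\alpha)^k$, where $k$ counts the spatial derivatives needed to determine the state. For polynomial families in dimension $d\ge2$, and locally for all analytic families, this exponent is optimal.
\end{abstract}

\tableofcontents

\section{Introduction}

We ask how well an evolving probability density on a bounded domain $\Omega\subset\R^d$ can be reconstructed by moving sensors whose routes are fixed in advance. No equation of motion is assumed. Following \citet{MdH}, we describe the flow by its centered log-density $h(t)$. A sensor with kernel $\kappa$ and trajectory $y$ records
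\[
\cG^y[h](t)=\int_\Omega\kappa(x-y(t))\,\rho_{h(t)}(x)\dd x,
\qquad
\rho_h=\frac{e^h}{\int_\Omega e^h\dd x}.
\]

The main theorem of \citet[Theorems 5.17 and 5.19]{MdH} concerns paths in an $m$-dimensional subspace. For each such path they construct an $H^1$ trajectory of one sensor along which the averaged Gramian of the linearized problem is positive definite. The trajectory depends on the path to be recovered, and their Remark 5.18 leaves open whether this can be avoided. Their estimates for the nonlinear problem, both in the subspace and in the ambient infinite-dimensional space, assume a further stability inequality (Theorems 5.25 and 5.26). We remove the dependence on the path and the assumed inequality, and we determine the best possible accuracy. There are three groups of results.

We first treat the ambient space directly. Theorem~\ref{thm:ambient} gives path-independent trajectories with a global stability estimate. Theorem~\ref{thm:minimax} shows that they are optimal: for $r$ sensors of width $w$ and speed $V$, at noise level $\delta$, the minimax error is comparable to
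\[
\min\Bigl\{1,\ \delta+w^s+\min\bigl\{r^{-s/d},\,(rV)^{-s/(s+d-1)}\bigr\}\Bigr\},
\]
uniformly in all four parameters. Tikhonov regularization attains this error.

We then work under the hypotheses of the single-sensor theorem of Mis and de Hoop. One fixed loop, traversed $N$ times, yields
\[
\|a-b\|_{L^2}\le C\Bigl(\|\cG^{y_N}[a]-\cG^{y_N}[b]\|_{L^2}+N^{-1}\bigl(\|\dot a\|_{L^2}+\|\dot b\|_{L^2}\bigr)\Bigr)
\]
for all admissible coefficient paths $a,b$. For large $N$ it also yields a uniform Gramian bound on any given bounded class (Theorem~\ref{thm:patrol}). For $m\ge2$ the last term cannot be removed: every trajectory with $\|\dot y\|_{L^2}\le V$ confuses two paths at distance of order $(1+V)^{-1}$ (Theorem~\ref{thm:reduced-minimax}). Thus a positive Gramian does not imply uniqueness.

Our last results show that one continuous sensor can nevertheless recover the flow exactly. Under a local independence condition, which every analytic family satisfies, this is possible with a trajectory in $W^{1,p}$ if and only if $p<2$ (Theorem~\ref{thm:exact}). An explicit $\alpha$-H\"older trajectory gives, on bounded classes,
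\[
\|a-b\|_{L^2}\le C\,\|\cG^y[a]-\cG^y[b]\|_{L^2}^{(1-\alpha)^k},
\]
provided spatial derivatives of the sensor response up to order $k$ determine the state infinitesimally (Theorem~\ref{thm:holder}). If order $k-1$ never suffices, no $\alpha$-H\"older trajectory has a better exponent (Theorem~\ref{thm:sharp}).

Section~\ref{sec:setting} fixes the model and collects standard tools. Section~\ref{sec:ambient} treats the ambient problem and Section~\ref{sec:reduced} the finite-dimensional one. Section~\ref{sec:exact} is devoted to exact recovery.

\subsection{Related work}

The closest work is \citet{MdH}. The observation model and the path spaces are theirs. So are two ideas used in Section~\ref{sec:reduced}: choosing $m+1$ stations with an invertible evaluation matrix, and letting one sensor cycle through them.

For a static function sampled at $r$ points of a Lipschitz domain, the rate $r^{-s/d}$ is classical \citep{NT}. Our ambient upper bound adapts to space-time the local polynomial method behind sampling inequalities \citep{NWW}. The lower bound uses the standard device of hiding bumps where no measurement is taken, together with the classical exponential solutions of convolution equations. We measure error in the sense of optimal recovery \citep{MR}.

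Mobile sampling of bandlimited fields was developed by \citet{UV} and \citet{GRUV}. \citet{MPV1,MPV2} move sensors so as to keep an instantaneous reconstruction stable for solutions of parametrized evolution equations. \citet{AD} use one moving sensor to separate finitely many prescribed space-time signals. In our problem even the finite-dimensional model has $m$ unknown functions of time, and one sensor supplies a single function of data.

That a rough path reveals the derivative of a function evaluated along it is the principle behind the deterministic Norris lemma of \citet{HP}; see also \citet{FS} and \citet{CHLT}. Iterating such a lemma is standard in proofs of H\"ormander's theorem. Lemma~\ref{lem:norris} is an $L^2$ version of this principle, and the Fourier test in Lemma~\ref{lem:rough} is a known tool for Weierstrass functions \citep{Johnsen}. We do not know of an earlier use of these ideas for sensor design, or of a lower bound like Theorem~\ref{thm:sharp}, which shows that the loss at every step of the iteration is unavoidable.

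\section{Bayes Hilbert paths and sensor data}
\label{sec:setting}

Throughout, $\Omega\subset\R^d$ is a bounded connected Lipschitz domain, the reference measure $\nu_0$ is uniform on $\Omega$, and $T>0$ and $s>d$ are fixed. This is the setting of \citet[Sections 4 and 5]{MdH}. We identify measures with their Lebesgue densities, so $\rho_0=|\Omega|^{-1}$.

\subsection{Admissible paths and observations}

Write $\|\cdot\|_0$ for the norm of $L^2((0,T)\times\Omega)$, and put
\[
\cW:=L^2(0,T;H^s(\Omega))\cap H^1(0,T;L^2(\Omega)),
\qquad
\|u\|_\cW^2:=\int_0^T\|u(t)\|_{H^s}^2\dd t+\|\dot u\|_0^2 .
\]
For fixed $M,R>0$ let
\[
\cA:=\Bigl\{h\in\cW:\ \int_\Omega h(t)\dd x=0\text{ for all }t,\ |h|\le M\Bigr\},
\qquad
\cA(R):=\{h\in\cA:\|h\|_\cW\le R\}.
\]
Each admissible class of Mis and de Hoop is contained in $\cA$ for some $M$.

Fix a nonnegative $\kappa_0\in C_c^\infty(\R^d)$, supported in the unit ball, with integral one. Unless stated otherwise, the sensor kernel is $\kappa=w^{-d}\kappa_0(\cdot/w)$, and $w$ is called its width. For trajectories $y=(y_1,\dots,y_r)$ set
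\[
(Su)(z):=\int_\Omega\kappa(x-z)u(x)\dd x,\qquad
(S^yu)(t):=\bigl((Su(t))(y_j(t))\bigr)_{j=1}^r,\qquad
\cG^y[h]:=S^y\rho_h .
\]
Data are measured in the norm $\|\data\|_\cY^2:=r^{-1}\sum_j\|\data_j\|_{L^2(0,T)}^2$. The footprint $B(z,w)$ of a sensor lies in $\Omega$ when $z$ belongs to $\Omega_w:=\{z\in\Omega:\dist(z,\partial\Omega)\ge w\}$.

\begin{definition}[Recovery modulus]
For a class $\mathcal C$ of paths and $\delta\ge0$, define
\[
\omega(\mathcal C,y,\delta):=\sup\bigl\{\|h-\tilde h\|_0:\ h,\tilde h\in\mathcal C,\ \|\cG^y[h]-\cG^y[\tilde h]\|_\cY\le\delta\bigr\}.
\]
\end{definition}

At noise level $\delta$, the best worst-case error of any reconstruction method lies between $\frac12\omega(\mathcal C,y,2\delta)$ and $\omega(\mathcal C,y,2\delta)$. For the upper bound, return any path consistent with the data. For the lower bound, present the method with the midpoint of two data records. Exact recovery means $\omega(\mathcal C,y,0)=0$.

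\subsection{Analytic tools}

We use the following standard facts.

\begin{enumerate}
\item[(F1)] There is a linear extension operator from $\Omega$ to $\R^d$ that is bounded on $L^\infty$ and on every $H^\sigma$, $\sigma\ge0$ (\citealp[Chapter VI]{Stein}, and interpolation). The spaces $H^\sigma(\Omega)$ form an interpolation scale. Also $\|\nabla u\|\le\theta\|\nabla^2u\|+C\theta^{-1}\|u\|$ in $L^2(\Omega)$ for $0<\theta\le1$ \citep[Chapter 5]{AF}.
\item[(F2)] If $D$ is a bounded Lipschitz domain and $I$ a compact interval, then $L^2(I;H^s(D))\cap H^1(I;L^2(D))$ embeds in $C(I;H^{s/2}(D))$ \citep[Chapter 1]{LM}. Since $s>d$, it embeds in $C(I\times\overline D)$.
\item[(F3)] Let $\mathcal P$ be the polynomials of degree less than $s$, and $\Pi$ the $L^2(D)$-projection onto $\mathcal P$ on a cube $D$. Then $\|u-\Pi u\|_{H^s(D)}\le C_D|u|_{H^s(D)}$, where $|\cdot|_{H^s}$ is the top-order Sobolev or Slobodeckij seminorm \citep{DS}.
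\item[(F4)] If $f$ is smooth and $f(0)=0$, then $\|f(u)\|_{H^s}\le C(f,\|u\|_\infty)\|u\|_{H^s}$ on $\R^d$ \citep[Theorem 2.87]{BCD}, and hence on $\Omega$ by (F1).
\item[(F5)] There are $0<c_1\le c_0\le\frac12$ and $C$ such that the following holds for $0<\ell\le1$. For $x\in\Omega$, the set $\Omega\cap B(x,\ell)$ contains a ball of radius $2c_0\ell$. Two points of $\Omega_{c_0\ell}$ at distance at most $4\sqrt d\,\ell$ are joined by a curve in $\Omega_{c_1\ell}$ of length at most $C\ell$. These are the corkscrew and Harnack chain properties of Lipschitz domains \citep{JK}.
\end{enumerate}

The data depend linearly on the density. The next lemma lets us use this.

\begin{lemma}[Passing between coordinates and densities]
\label{lem:density}
For $h,\tilde h\in\cA$,
\begin{equation}
\label{eq:density}
c\|h-\tilde h\|_0\le\|\rho_h-\rho_{\tilde h}\|_0\le C\|h-\tilde h\|_0,
\qquad
\|\rho_h-\rho_0\|_\cW\le C\|h\|_\cW .
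\end{equation}
The first two inequalities need only that $h,\tilde h$ are centered and bounded by $M$. Moreover, there is $c_R>0$ such that every $u\in\cW$ with zero spatial mean and $\|u\|_\cW\le c_R$ equals $\rho_h-\rho_0$ for some $h\in\cA(R)$.
\end{lemma}

\begin{proof}
We have $e^{-2M}\le|\Omega|\rho_h\le e^{2M}$. The difference $h-\tilde h$ is the orthogonal projection of $\log\rho_h-\log\rho_{\tilde h}$ onto centered functions, which gives the first inequality. The derivative of $\rho_h$ in the direction $\xi$ is $\rho_h(\xi-\int\xi\rho_h)$. This gives the second inequality and the bound on $\partial_t\rho_h$. With $Z=\int_\Omega e^h$, write $\rho_h-\rho_0=Z^{-1}(e^h-1)+(Z^{-1}-|\Omega|^{-1})$. The $H^s$ bound follows from (F4) and $|Z-|\Omega||\le C\|h(t)\|_{L^2}$.

If $c_R$ is small, (F2) makes $\|u\|_\infty$ small. Let $h$ be $\log(1+|\Omega|u)$ minus its spatial mean. Then $\rho_h=\rho_0+u$, and $\|h\|_\infty+\|h\|_\cW\le Cc_R$ by (F2), (F4) and the chain rule.
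\end{proof}

\section{Optimal recovery on the ambient path space}
\label{sec:ambient}

A path in $\cW$ varies over a distance $\ell$ about as much as it varies over a time $\ell^s$. We therefore let the sensors visit every cube of side $\ell$ once in each period of length comparable to $\ell^s$. In this section, constants depend only on $\Omega,T,s,\kappa_0,M,R$.

\subsection{Global stability along a fixed tour}

\begin{theorem}[Path-independent ambient stability]
\label{thm:ambient}
Let $r\ge1$ and $0<\ell\le1$. There are Lipschitz trajectories $y_1,\dots,y_r$ in $\Omega_{c_1\ell}$, depending only on $\Omega,T,s,r,\ell$, with the following properties. Their speeds are at most $Cr^{-1}\ell^{1-d-s}$, and they are static if $r\ge C\ell^{-d}$. For every width $0<w\le c_1\ell$ and all $h,\tilde h\in\cA$,
\begin{equation}
\label{eq:ambient}
\|h-\tilde h\|_0\le C\Bigl(\|\cG^y[h]-\cG^y[\tilde h]\|_\cY+\ell^s\bigl(\|h\|_\cW+\|\tilde h\|_\cW\bigr)\Bigr).
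\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:density}, applied with $u=\rho_h-\rho_{\tilde h}$, it suffices to prove
\begin{equation}
\label{eq:sampling}
\|u\|_0\le C\bigl(\|S^yu\|_\cY+\ell^s\|u\|_\cW\bigr)\qquad\text{for all }u\in\cW.
\end{equation}

\medskip\noindent\emph{Step 1: stations.}
Let $\mathcal Q$ be the set of closed cubes of the grid $\ell\mathbb Z^d$ that meet $\Omega$. There are at most $C\ell^{-d}$ of them. Let $Q^*$ be the cube concentric with $Q$ of side $3\ell$. By (F5), choose a ball $B(x_Q,2c_0\ell)\subset\Omega\cap Q^*$. Fix a finite set $Z\subset B(0,1)$ on which no nonzero element of $\mathcal P$ vanishes identically. The stations of $Q$ are the points of $Z_Q:=x_Q+c_0\ell Z\subset\Omega_{c_0\ell}$.

Call two cubes adjacent if they intersect. This graph on $\mathcal Q$ is connected because $\Omega$ is. Walking around a spanning tree gives a list of all stations, with repetitions, of length $n\le C\ell^{-d}$, in which consecutive entries belong to equal or adjacent cubes. By (F5) they are joined by curves in $\Omega_{c_1\ell}$ of length at most $C\ell$.

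\medskip\noindent\emph{Step 2: schedule.}
Divide $[0,T]$ into $\lceil\ell^{-s}\rceil$ periods $I$ of equal length $\tau\asymp\ell^s$. If $r\ge n$, park all sensors at stations, with at least $\lfloor r/n\rfloor$ at each entry of the list. If $r<n$, cut the list into $r$ nonempty consecutive blocks of at most $2n/r$ entries, one for each sensor. In every period the sensor runs through its block and returns. It spends half of the period travelling at constant speed and divides the other half equally among rests at its entries. Its speed is at most $Cn\ell/(r\tau)\le Cr^{-1}\ell^{1-d-s}$.

In both cases the time spent at a station $z$ during $I$, summed over the sensors, is at least $r\tau/(4n)\ge cr\tau\ell^d$. Hence
\begin{equation}
\label{eq:dwell}
\tau\ell^d\inf_{t\in I}|(Su(t))(z)|^2\le C\,D(I,z),
\qquad
D(I,z):=\frac1r\sum_{j=1}^r\int_{\{t\in I:\,y_j(t)=z\}}|(S^yu)_j|^2\dd t .
\end{equation}

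\medskip\noindent\emph{Step 3: approximation on a cell.}
Extend $u$ to $\R^d$ by (F1). We claim that for each $I$ and $Q$ there is a time-independent $P\in\mathcal P$ such that $E:=\sup_{I\times Q^*}|u-P|$ satisfies
\begin{equation}
\label{eq:cell}
\tau\ell^dE^2\le C\int_I\Bigl(\ell^{2s}|u(t)|_{H^s(Q^*)}^2+\tau^2\|\dot u(t)\|_{L^2(Q^*)}^2\Bigr)\dd t .
\end{equation}
The claim is invariant under separate dilations of space and time, so take $\ell=\tau=1$. Put $P=\int_I\Pi u(t)\dd t$. Since $\mathcal P$ is finite dimensional,
\[
\|\Pi u(t)-P\|_{H^s(Q^*)}\le C\int_I\|\dot u\|_{L^2(Q^*)}\dd t.
\]
Together with (F3), this bounds the squared norm of $u-P$ in $L^2(I;H^s(Q^*))\cap H^1(I;L^2(Q^*))$ by the right side of \eqref{eq:cell}. The claim follows from (F2).

\medskip\noindent\emph{Step 4: control of the polynomial.}
The footprint of a sensor at $z\in Z_Q$ lies in $\Omega\cap Q^*$. Therefore $|(SP)(z)|\le|(Su(t))(z)|+E$ for all $t\in I$. In the variable $(x-x_Q)/(c_0\ell)$, the map $P\mapsto\int_{\R^d}\kappa(x-\cdot)P(x)\dd x$ is averaging at width $w'=w/(c_0\ell)\le1$. On $\mathcal P$ it is the identity plus a map that lowers degree, and it is continuous in $w'\in[0,1]$. Its inverse is thus uniformly bounded. By the choice of $Z$,
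\[
\sup_{Q^*}|P|\le C\max_{z\in Z_Q}|(SP)(z)| .
\]
Combining these bounds with \eqref{eq:dwell} gives
\[
\int_{I\times Q}|u|^2\le C\sum_{z\in Z_Q}D(I,z)+C\tau\ell^dE^2 .
\]
Now use \eqref{eq:cell} and sum over $I$ and $Q$. Since the cubes $Q^*\supset Z_Q$ have bounded overlap, we obtain \eqref{eq:sampling}.
\end{proof}

\begin{corollary}[Tikhonov reconstruction]
\label{cor:tikhonov}
In Theorem~\ref{thm:ambient}, let $h^\dagger\in\cA$ and $\|\data-\cG^y[h^\dagger]\|_\cY\le\delta$. Let $\mathcal R$ be a penalty with $\mathcal R[h]\asymp\|h\|_\cW^2$. Suppose $\hat h$ minimizes $\|\cG^y[h]-\data\|_\cY^2+\ell^{2s}\mathcal R[h]$ over a subset of $\cA$ containing $h^\dagger$. Then, with $C$ depending also on $\mathcal R$,
\[
\|\hat h-h^\dagger\|_0\le C\bigl(\delta+\ell^s\|h^\dagger\|_\cW\bigr).
\]
\end{corollary}

\begin{proof}
Comparison with $h^\dagger$ bounds both $\|\cG^y[\hat h]-\data\|_\cY$ and $\ell^s\|\hat h\|_\cW$ by $C(\delta+\ell^s\|h^\dagger\|_\cW)$. Apply \eqref{eq:ambient}.
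\end{proof}

\begin{remark}[Comparison with the earlier ambient theory]
The penalty of \citet[Definition 4.17]{MdH} is allowed here, since its transport term lies between $0$ and $C\|\dot h\|_0^2$ by their Proposition 4.13. No coercivity or proximity hypothesis is needed. Their Proposition 4.32 rules out coercivity of the linearized problem on the ambient space. This is consistent with \eqref{eq:sampling}, whose last term accounts for the unresolved spatial oscillations.
\end{remark}

\subsection{The minimax error}

Let $\mathcal T(r,V,w)$ be the set of $r$-tuples of continuous curves $[0,T]\to\Omega_w$, each of length at most $TV$. Put
\[
\ell_*:=\min\bigl\{r^{-1/d},\,(rV)^{-1/(s+d-1)}\bigr\},
\]
with $\ell_*=r^{-1/d}$ when $V=0$.

\begin{theorem}[Optimal ambient recovery]
\label{thm:minimax}
For all $r\ge1$, $V\ge0$, $0<w\le c_1$ and $\delta\ge0$,
\[
\inf_{y\in\mathcal T(r,V,w)}\omega(\cA(R),y,\delta)\asymp\min\{1,\ \delta+w^s+\ell_*^s\}.
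\]
The upper bound is attained by trajectories whose speed never exceeds $V$.
\end{theorem}

\begin{proof}
The modulus is always at most a constant. Put $\ell=C_1\max\{w,\ell_*\}$ with $C_1$ large. If $\ell>1$, the trivial bound suffices; note that $\Omega_w\ne\emptyset$ by (F5). If $\ell\le1$, use Theorem~\ref{thm:ambient}. Its sensors are static when $\ell_*=r^{-1/d}$, and otherwise have speed at most $CC_1^{1-d-s}V\le V$. This proves the upper bound.

For the lower bound fix $y\in\mathcal T(r,V,w)$. By Lemma~\ref{lem:density}, applied to a small fixed multiple of $u$, we have $\omega(\cA(R),y,\delta)\ge c\|u\|_0$ whenever $u$ has zero spatial mean, $\|u\|_\cW\le C$ and $\|S^yu\|_\cY\le C\delta$. We construct three such functions.

\medskip\noindent\emph{Step 1: noise.}
Take $u=\min\{1,\delta\}\varphi$, with a fixed nonzero $\varphi\in C_c^\infty(\Omega)$ of mean zero. Since $|S\varphi|\le\|\varphi\|_\infty$, this gives $\omega\ge c\min\{1,\delta\}$.

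\medskip\noindent\emph{Step 2: width.}
The entire function $L(\zeta)=\int\kappa_0(x)e^{\zeta x_1}\dd x$ has exponential type and $L(0)=1$. If it had no zero, Hadamard's theorem would give $L(\zeta)=e^{b\zeta}$. Then $L(i\xi)L(-i\xi)=1$ for all real $\xi$, contrary to the Riemann--Lebesgue lemma. Fix a zero $\zeta$. It is not real, because $\kappa_0\ge0$.

Choose $A\in\mathbb C\setminus\{0\}$ so that $u(x)=\operatorname{Re}(Ae^{\zeta x_1/w})$ has mean zero on $\Omega$. Then $u\not\equiv0$ and $Su=0$ on $\Omega_w$. With primes denoting $x_1$-derivatives,
\[
w^2u''=2(\operatorname{Re}\zeta)\,wu'-|\zeta|^2u .
\]
Insert this in the inequality of (F1), with $\theta$ a small fixed multiple of $w$, and absorb the term in $u'$. This gives $w\|u'\|_{L^2}\le C\|u\|_{L^2}$. Differentiating the equation yields $\|u\|_{H^j}\le C_jw^{-j}\|u\|_{L^2}$ for all integers $j\ge0$, and interpolation gives the same for $j=s$. Normalizing $\|u\|_{L^2}=w^s$, we obtain $\omega\ge cw^s$.

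\medskip\noindent\emph{Step 3: number and speed.}
Put $\ell=\eta\ell_*$, with a small constant $\eta$ fixed below. By Step 2 we may assume $w\le\ell$. Divide $[0,T]$ into $N=\lceil\ell^{-s}\rceil$ periods of length $\tau$. At least $c\ell^{-d}$ grid cubes of side $\ell$ lie in $\Omega$, which gives at least $cN\ell^{-d}$ cells $I\times Q$. Call a cell visited if some footprint meets $Q$ during $I$.

The $\ell$-neighborhood of a curve of length $\Lambda$ meets at most $C(1+\Lambda/\ell)$ cubes. Hence at most $Cr(N+TV/\ell)$ cells are visited. Their proportion is at most
\[
C(r\ell^d+rV\ell^{s+d-1})\le C(\eta^d+\eta^{s+d-1})\le\tfrac12
\]
for small $\eta$. Fix a nonzero $\psi\in C_c^\infty((0,1)^{1+d})$ with zero spatial mean at each time. Let $u$ be $\ell^s$ times the rescaled copy of $\psi$ on each unvisited cell, and zero elsewhere. Then $S^yu=0$, $\|u\|_0\ge c\ell^s$ and $\|\dot u\|_0\le C\ell^s/\tau\le C$. The supports are disjoint, so $\|u(t)\|_{H^j}\le C_j\ell^{s-j}$ for integers $j\ge0$. Interpolation gives $\|u(t)\|_{H^s}\le C$. Thus $\omega\ge c\ell_*^s$.
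\end{proof}

\begin{remark}[When motion helps]
The two terms defining $\ell_*$ agree at $V=r^{(s-1)/d}$. Below this speed, mobile sensors improve on static ones by at most a constant factor.
\end{remark}

\section{Finite-dimensional models with one sensor}
\label{sec:reduced}

From now on $r=1$. In finite dimensions the width no longer limits the accuracy, and the sensor may be confined to a small region.

Let $\phi=(\phi_1,\dots,\phi_m)$ consist of linearly independent, mean-zero functions in $C(\overline\Omega)$. Put $h(a)=a\cdot\phi$ and
\[
g(z,a):=(S\rho_{h(a)})(z).
\]
The function $g$ is smooth on $\R^d\times\R^m$ and real analytic in $a$. For a compact set $U\subset\R^m$ let
\[
\cA_m(U):=\{a\in H^1(0,T;\R^m):a([0,T])\subset U\},\qquad
\cA_m(U,R):=\{a\in\cA_m(U):\|\dot a\|\le R\}.
\]
Here and below, $\|\cdot\|$ is the norm of $L^2(0,T)$. We identify $a$ with $h(a)$, so that $\|h(a)\|_0\asymp\|a\|$ and $\cG^y[a](t)=g(y(t),a(t))$. Constants may now depend also on $\phi$, $U$, $w$ and the sensor region, but never on the coefficient paths.

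\subsection{Global identification by static sensors}

The following hypothesis is part of those in \citet[Theorem 5.17]{MdH}. It is in force throughout this section.

\begin{assumption}[Feasible sensor region]
\label{ass:K}
The set $K\subset\Omega$ is compact, any two of its points are joined by an $H^1$ curve in $K$, and $1,\phi_1,\dots,\phi_m$ are linearly independent on $K$.
\end{assumption}

The vectors $(1,\phi(z))$, $z\in K$, span $\R^{m+1}$. Hence there are $z_0,\dots,z_m\in K$ and $\lambda_0,\dots,\lambda_m\in\R^m$ with
\[
\sum_j\lambda_j=0,\qquad\sum_j\lambda_j\phi(z_j)^\top=I_m .
\]
Choose $0<w_0\le\dist(K,\partial\Omega)$ so small that
\begin{equation}
\label{eq:w0}
\sum_j|\lambda_j|\sup_{B(z_j,w_0)}|\phi-\phi(z_j)|\le\tfrac12,
\qquad
\sup_{z\in K}\bigl(\osc_{B(z,w_0)}\phi_1\bigr)^2<\Var_{\nu_0}\phi_1 .
\end{equation}
This threshold does not depend on $U$. Fix $w\le w_0$ and set $G(a):=(g(z_j,a))_{j=0}^m$.

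\begin{lemma}[Global static identification]
\label{lem:static}
The map $G$ is injective on $\R^m$. For $a,b\in U$ and $\xi\in\R^m$,
\[
|G(a)-G(b)|\ge c|a-b|,\qquad|DG(a)\xi|\ge c|\xi| .
\]
\end{lemma}

\begin{proof}
For $z\in K$, let $\mathbb E_{z,a}$ be expectation under the probability density proportional to $\kappa(x-z)e^{a\cdot\phi(x)}$. Then
\begin{equation}
\label{eq:loggrad}
\nabla_a\log g(z,a)=\mathbb E_{z,a}\phi-\mathbb E_{\rho_{h(a)}}\phi .
\end{equation}
Put $\Phi(a)=\sum_j\lambda_j\log g(z_j,a)$. Since $\sum_j\lambda_j=0$,
\[
D\Phi(a)-I_m=\sum_j\lambda_j\bigl(\mathbb E_{z_j,a}\phi-\phi(z_j)\bigr)^\top .
\]
By \eqref{eq:w0}, this matrix has norm at most $\frac12$ for every $a\in\R^m$. Therefore $|\Phi(a)-\Phi(b)|\ge\frac12|a-b|$ and $|D\Phi(a)\xi|\ge\frac12|\xi|$. The claims follow because $\Phi$ is a linear function of the logarithms of the components of $G$, and these components are bounded away from zero on $U$.
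\end{proof}

\subsection{A path-independent patrol}

An $H^1$ curve has a Lipschitz parametrization. We can therefore fix a $1$-periodic Lipschitz loop $\Gamma$ in $K$ that rests at each $z_j$ for a time $1/(2m+2)$ per period. For an integer $N\ge1$ define
\[
y_N(t):=\Gamma(Nt/T).
\]

\begin{theorem}[Path-independent single-sensor stability]
\label{thm:patrol}
There is $C$, independent of $N$, such that the following hold.
\begin{enumerate}
\item[(i)] For all $a,b\in\cA_m(U)$,
\[
\|a-b\|\le C\Bigl(\|\cG^{y_N}[a]-\cG^{y_N}[b]\|+N^{-1}\bigl(\|\dot a\|+\|\dot b\|\bigr)\Bigr).
\]
\item[(ii)] If $a\in\cA_m(U)$ and $N\ge C\|\dot a\|$, then for all $\xi\in H^1(0,T;\R^m)$,
\[
\|\xi\|\le C\bigl(\|\nabla_ag(y_N,a)\cdot\xi\|+\|\dot\xi\|\bigr).
\]
In particular, the averaged Gramian satisfies $\int_0^T\nabla_ag(y_N,a)\nabla_ag(y_N,a)^\top\dd t\succeq TC^{-2}I_m$.
\end{enumerate}
\end{theorem}

\begin{proof}
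Let $f\in H^1(I)$ and let $D\subset I$ be a subinterval. Average the inequality $|f(t)|^2\le2|f(t')|^2+2|I|\int_I|\dot f|^2$ over $t'\in D$ and integrate over $t\in I$. This gives
\[
\int_I|f|^2\le2\frac{|I|}{|D|}\int_D|f|^2+2|I|^2\int_I|\dot f|^2 .
\]
Apply it to the $j$th component of $F\in H^1(0,T;\R^{m+1})$, with $I$ a period of $y_N$ and $D$ the rest at $z_j$. Summing over $j$ and $I$,
\begin{equation}
\label{eq:multiplex}
\|F\|^2\le4(m+1)\sum_j\int_{\{y_N=z_j\}}|F_j|^2\dd t+\frac{2T^2}{N^2}\|\dot F\|^2 .
\end{equation}

For (i) take $F=G(a)-G(b)$. Then $|F|\ge c|a-b|$ by Lemma~\ref{lem:static}, and $|\dot F|\le C(|\dot a|+|\dot b|)$. On $\{y_N=z_j\}$ the component $F_j$ is the difference of the data. Thus \eqref{eq:multiplex} gives (i).

For (ii) take $F=DG(a)\xi$. Then $|F|\ge c|\xi|$ and $\|\dot F\|\le C\|\dot\xi\|+C\|\dot a\|\,\|\xi\|_\infty$. Use $\|\xi\|_\infty\le C(\|\xi\|+\|\dot\xi\|)$, and absorb the term $CN^{-1}\|\dot a\|\,\|\xi\|$ into the left side. The Gramian bound is the case of constant $\xi$.
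\end{proof}

Part (ii) contains \citet[Theorem 5.17]{MdH}, with one trajectory and one constant for all of $\cA_m(U,R)$. Part (i) gives their lifting estimate without the assumed stability inequality, and with a bias that tends to zero.

\begin{corollary}[Unconditional lifting]
Let $h^\dagger\in\cA$ and $\|\data-\cG^{y_N}[h^\dagger]\|\le\delta$. Let $\mathcal R[a]\asymp\|a\|_{H^1}^2$, and suppose $\hat a$ minimizes $\|\cG^{y_N}[a]-\data\|^2+N^{-2}\mathcal R[a]$ over $\cA_m(U)$. Then
\[
\|h(\hat a)-h^\dagger\|_0\le C\delta+C\inf_{b\in\cA_m(U)}\bigl(\|h^\dagger-h(b)\|_0+N^{-1}\|b\|_{H^1}\bigr).
\]
\end{corollary}

\begin{proof}
Fix $b$. By Cauchy--Schwarz and Lemma~\ref{lem:density}, $\delta':=\|\data-\cG^{y_N}[b]\|\le\delta+C\|h^\dagger-h(b)\|_0$. Comparison with $b$ bounds $\|\cG^{y_N}[\hat a]-\data\|$ and $N^{-1}\|\hat a\|_{H^1}$ by $C(\delta'+N^{-1}\|b\|_{H^1})$. Apply Theorem~\ref{thm:patrol}(i) to $\hat a$ and $b$, and use the triangle inequality.
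\end{proof}

\begin{remark}[The bound on $\dot a$ is necessary]
In general no single $H^1$ trajectory makes the Gramian positive on all of $\cA_m(U)$. Take $\Omega=(-1,1)$, $\phi(x)=x$, $U=[-1,1]$, $K=[-\frac1{10},\frac1{10}]$ and $w\le\frac1{10}$. The first term in \eqref{eq:loggrad} has modulus at most $\frac15$. The second equals $\pm(\coth1-1)$ at $a=\pm1$, and $\coth1-1>\frac3{10}$. Also $\partial_a^2\log g\le w^2-e^{-2}/3<0$ on $K\times U$. So $\partial_ag(z,\cdot)$ has a unique zero $A(z)\in(-1,1)$, which is smooth in $z$. For any $H^1$ trajectory $y$ in $K$, the path $A\circ y\in\cA_m(U)$ has zero Gramian. Together with Theorem~\ref{thm:patrol}(ii), this settles the question left open in \citet[Remark 5.18]{MdH}.
\end{remark}

\subsection{The limit imposed by finite energy}

\begin{theorem}[Optimal reduced recovery]
\label{thm:reduced-minimax}
Suppose $m\ge2$ and $U$ has nonempty interior. For $V,\delta\ge0$,
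\[
\inf\bigl\{\omega(\cA_m(U,R),y,\delta):\ y\in H^1(0,T;K),\ \|\dot y\|\le V\bigr\}\asymp\min\Bigl\{1,\ \delta+\frac1{1+V}\Bigr\}.
\]
\end{theorem}

\begin{proof}
We have $\|\dot y_N\|\le C_2N$. For $V\ge C_2$ the upper bound follows from Theorem~\ref{thm:patrol}(i) with $N=\lfloor V/C_2\rfloor$ and the boundedness of $U$. For $V<C_2$, boundedness of $U$ suffices.

Fix a closed ball $U'$ in the interior of $U$. Two constant paths in $U'$ at distance $c\min\{1,\delta\}$ give $\omega\ge c\min\{1,\delta\}$. It remains to find two paths with identical data at distance $c/(1+V)$. The vector field
\begin{equation}
\label{eq:X}
X(z,a):=\bigl(-\partial_{a_2}g(z,a),\ \partial_{a_1}g(z,a),\ 0,\dots,0\bigr)
\end{equation}
is tangent to the level sets of $g(z,\cdot)$. For $z\in K$, \eqref{eq:loggrad} and \eqref{eq:w0} give
\[
\partial_{a_1}^2\log g(z,0)=\Var_{z,0}\phi_1-\Var_{\nu_0}\phi_1<0 .
\]
By analyticity, $X(z,\cdot)$ does not vanish identically on $U'$. By compactness, $\int_{U'}|X(z,a)|^2\dd a\ge c$ on $K$. By Fubini's theorem, every $y$ therefore admits $a_*\in U'$ with $\|X(y,a_*)\|\ge c$.

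Let $\Psi_\epsilon(z)$ be the image of $a_*$ under the time-$\epsilon$ flow of $X(z,\cdot)$. For small $\epsilon$ it lies in $U$ and is smooth in $(\epsilon,z)$. Since $\Psi_0\equiv a_*$, we have, uniformly in $z\in K$ and $a_*\in U'$,
\[
g(z,\Psi_\epsilon(z))=g(z,a_*),\qquad
|\Psi_\epsilon(z)-a_*-\epsilon X(z,a_*)|\le C\epsilon^2,\qquad
|D_z\Psi_\epsilon(z)|\le C\epsilon .
\]
The path $a=\Psi_\epsilon\circ y$ has the same data as the constant path $a_*$. If $\epsilon$ is a small fixed multiple of $(1+V)^{-1}$, then $\|\dot a\|\le C\epsilon V\le R$ and $\|a-a_*\|\ge c\epsilon$.
\end{proof}

\section{Exact recovery from one sensor}
\label{sec:exact}

The invisible path just constructed copies the motion of the sensor. If the sensor has infinite energy on every time interval, an $H^1$ path cannot do so. We show that the data then determine all spatial derivatives of the sensor response along the trajectory. Assumption~\ref{ass:K} is not used in this section.

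\subsection{Spatial jets}

For $k\ge0$ define the jet map $J_k(z,a):=(\partial_z^\beta g(z,a))_{|\beta|\le k}$.

\begin{assumption}[Independent jets]
\label{ass:jet}
The functions $\phi_i$ are smooth near a point $z_*\in\Omega$, and the Taylor polynomials of order $q$ of $1,\phi_1,\dots,\phi_m$ at $z_*$ are linearly independent.
\end{assumption}

If the $\phi_i$ are real analytic in $\Omega$, this holds at every $z_*$ for some $q$. Indeed, the linear combinations with zero Taylor polynomial of order $q$ form a decreasing sequence of finite-dimensional spaces with trivial intersection.

\begin{lemma}[Jets determine the state]
\label{lem:jet}
Under Assumption~\ref{ass:jet}, there are a closed ball $B\subset\Omega$ centered at $z_*$ and $w_1>0$ with the following property. For $w\le w_1$, the matrix $D_aJ_q$ has rank $m$ on $B\times U$, and
\[
|a-b|\le C|J_q(z,a)-J_q(z,b)|\qquad(z\in B,\ a,b\in U).
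\]
\end{lemma}

\begin{proof}
The vectors $\partial^\beta\phi(z_*)$ with $1\le|\beta|\le q$ span $\R^m$. Choose $\lambda_\beta\in\R^m$, for these $\beta$, with $\sum\lambda_\beta\partial^\beta\phi(z_*)^\top=I_m$. Put $\Phi(z,a)=\sum\lambda_\beta\partial_z^\beta\log g(z,a)$.

As $w\to0$, $g(z,a)$ tends to $\rho_{h(a)}(z)$ with all derivatives, uniformly for $z$ near $z_*$ and $a$ in the convex hull of $U$. Hence $D_a\Phi\to\sum\lambda_\beta\partial^\beta\phi(z)^\top$. For small $B$ and $w$ we get $\|D_a\Phi-I_m\|\le\frac12$ there, so $|\Phi(z,a)-\Phi(z,b)|\ge\frac12|a-b|$. Finally, $\Phi$ is a smooth function of $J_q$ on the half-space where the entry $g$ is positive. That function is Lipschitz on the convex hull of $J_q(B\times U)$. Both claims follow.
\end{proof}

Whenever Assumption~\ref{ass:jet} is invoked below, $B$ is this ball and $w\le w_1$ is fixed.

\subsection{An arbitrarily short trajectory}

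\begin{theorem}[Exact recovery and its regularity threshold]
\label{thm:exact}
Every ball $B'\subset\Omega$ contains a trajectory $y$ of arbitrarily small length, lying in $W^{1,p}(0,T)$ for every $1\le p<2$, with the following properties. The trajectory does not depend on $\phi$, $U$ or the kernel.
\begin{enumerate}
\item[(i)] If Assumption~\ref{ass:jet} holds and $B'\subset B$, then $\cG^y$ is injective on $\cA_m(U)$.
\item[(ii)] If the kernel is a function $\kappa\in C_c^\infty(\R^d)$ equal to $e^{-|x|^2/w^2}$ for $|x|\le\operatorname{diam}\Omega$, with any $w>0$, then $\cG^y$ is injective on the ambient class $\cA$.
\end{enumerate}
No trajectory in $W^{1,2}$ gives the injectivity in (ii). The same is true for (i) if $m\ge2$ and $U$ has nonempty interior.
\end{theorem}

\begin{proof}
\emph{Step 1: construction.}
Enumerate as $(I_n,i_n)$, $n\ge1$, all pairs consisting of an open subinterval of $(0,T)$ with rational endpoints and an index in $\{1,\dots,d\}$. Choose pairwise disjoint compact nowhere dense sets $E_n\subset I_n$ of positive measure. This is possible by induction, since finitely many such sets leave a subinterval of $I_n$ free.

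Let $f_n(t)$ be a positive multiple of $|E_n\cap[0,t]|^{-1/2}$ on $E_n$, and zero elsewhere. Then $f_n\in L^p$ for all $p<2$, but $f_n\notin L^2$. Scale it so that $\|f_n\|_{L^{2-1/n}}\le\eta2^{-n}$. Let $y$ start at the center of $B'$ with velocity $\dot y=\sum_nf_n\mathbf e_{i_n}$, where the $\mathbf e_i$ are the coordinate vectors. By H\"older's inequality the series converges in every $L^p$ with $p<2$, and the length is at most $C\eta$. Take $\eta$ small.

\medskip\noindent\emph{Step 2: the data determine all derivatives.}
Let $\kappa\in C_c^\infty(\R^d)$ be arbitrary, $u\in H^1(0,T;L^2(\Omega))$ and $F(t,z)=(Su(t))(z)$. Suppose $F(t,y(t))=0$ for all $t$. This quantity is the inner product of the absolutely continuous $L^2(\Omega)$-valued paths $u(t)$ and $\kappa(\cdot-y(t))$. The product rule gives, for a.e.\ $t\in E_n$,
\[
|\partial_{z_{i_n}}F(t,y(t))|\,f_n(t)\le\|\kappa\|_{L^2}\|\dot u(t)\|_{L^2}.
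\]
If the continuous function $\partial_{z_i}F(t,y(t))$ were nonzero somewhere, it would be bounded away from zero on some $I_n$ with $i_n=i$. This would force $f_n\in L^2$. Hence $\nabla_zF(t,y(t))\equiv0$. Each $\partial_{z_i}F$ has the same form as $F$, with kernel $-\partial_i\kappa$. By induction, $\partial_z^\beta F(t,y(t))\equiv0$ for every $\beta$.

Apply this to the difference $u$ of two density paths with equal data. In case (i), Lemma~\ref{lem:jet} shows that the coefficient paths agree. In case (ii), the derivatives of the Gaussian span all its polynomial multiples. Thus $u(t,x)e^{-|x-y(t)|^2/w^2}$ is orthogonal to every polynomial in $L^2(\Omega)$, and $u(t)=0$.

\medskip\noindent\emph{Step 3: failure for finite energy.}
Let $y\in W^{1,2}$. If the field \eqref{eq:X} satisfies $X(y(\cdot),a_*)\not\equiv0$ for some interior point $a_*$ of $U$, the flow in the proof of Theorem~\ref{thm:reduced-minimax} gives a different path with the same data as $a_*$. Otherwise $\partial_{a_1}g(y(t),a)=0$ for all $t$ and all interior $a$, and two constant paths have the same data.

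For (ii), take linearly independent mean-zero $u_1,u_2\in C_c^\infty(\Omega)$, and put $F_i=(Su_i)\circ y\in H^1(0,T)$. Let $u=F_2u_1-F_1u_2$ if $F_1\not\equiv0$, and $u=u_1$ otherwise. Then $0\ne u\in\cW$ and $S^yu=0$. Lemma~\ref{lem:density} turns a small multiple of $u$ into a nonzero $h\in\cA$ with $\cG^y[h]=\cG^y[0]$.
\end{proof}

\begin{remark}[A local hypothesis is necessary]
Linear independence alone does not permit exact recovery by a continuous sensor. Let $\phi_1,\phi_2,\phi_3\in C_c^\infty(\Omega)$ be translates of one mean-zero function, with supports more than $2w$ apart, and let $U$ be a neighborhood of $0$. On a short time interval, the footprint misses two of the supports, say the first two. For any small smooth $\psi$ supported in that interval, the paths $(\psi,0,0)$ and $(0,\psi,0)$ have equal normalizing constants and equal data.
\end{remark}

\subsection{H\"older stability along a lacunary trajectory}

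Fix $0<\alpha<1$ and define
\[
W(t):=\sum_{n\ge0}2^{-\alpha n}\cos(2^nt)\,\mathbf e_{(n)},\qquad\mathbf e_{(n)}:=\mathbf e_{1+(n\bmod d)} .
\]
It is $\alpha$-H\"older on $\R$, because $\sum_n2^{-\alpha n}\min\{2,2^n\tau\}\le C\tau^\alpha$. A \emph{lacunary trajectory} is a curve $y=z+\eta W$ with $z\in\R^d$ and $\eta>0$. Every ball contains one. From here on, constants may depend also on $\alpha$, $y$ and $R$.

\begin{lemma}[Polynomials along a lacunary trajectory]
\label{lem:rough}
Let $y$ be lacunary and $n\ge0$. For every interval $I=[t_0,t_0+\tau]\subset[0,T]$ and every polynomial $P$ of degree at most $n$,
\[
\sum_\beta\tau^{2\alpha|\beta|}|\partial^\beta P(y(t_0))|^2\le\frac{C_n}{\tau}\int_I|P(y(t))|^2\dd t .
\]
\end{lemma}

\begin{proof}
We first show that, for every unit vector $v$ and every interval $I\subset[0,T]$,
\begin{equation}
\label{eq:rough}
\osc_I(v\cdot y)\ge c|I|^\alpha .
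\end{equation}
Take a Schwartz function $\psi$ whose Fourier transform $\int\psi(\theta)e^{-i\xi\theta}\dd\theta$ is supported in $(\frac12,2)$ and equals $1$ at $\xi=1$. Termwise integration gives, for $j\ge0$,
\[
\Bigl|\int\psi(\theta)\,v\cdot\bigl(W(t+2^{-j}\theta)-W(t)\bigr)\dd\theta\Bigr|=\tfrac12\,2^{-\alpha j}|v\cdot\mathbf e_{(j)}| .
\]
By the H\"older bound, the region $|\theta|>A$ contributes at most $\frac14d^{-1/2}2^{-\alpha j}$ for a large fixed $A$. Among any $d$ consecutive indices, one satisfies $|v\cdot\mathbf e_{(j)}|\ge d^{-1/2}$. For such $j$, the oscillation of $v\cdot W$ on $[t-A2^{-j},t+A2^{-j}]$ is at least $c2^{-\alpha j}$. Let $t$ be the midpoint of $I$, and $j$ the least such index with $2A2^{-j}\le|I|$. Then $2^{-j}\ge c|I|$, which proves \eqref{eq:rough}.

The rescaled curves $Y(\theta)=\tau^{-\alpha}(y(t_0+\tau\theta)-y(t_0))$ on $[0,1]$ vanish at $0$. They satisfy the H\"older bound and \eqref{eq:rough} with the same constants as $y$. By Arzel\`a--Ascoli, the set of all curves with these properties is compact in the uniform norm. The unit sphere of polynomials of degree at most $n$ is also compact. So it suffices to show, for each such curve $Y$, that $P\circ Y\equiv0$ implies $P=0$.

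Suppose $\nabla P(Y(\theta))\ne0$. On short intervals $I'\ni\theta$, Taylor's formula gives
\[
\osc_{I'}(P\circ Y)\ge c|\nabla P(Y(\theta))|\,|I'|^\alpha-C|I'|^{2\alpha}>0,
\]
a contradiction. Thus the first derivatives of $P$ vanish along $Y$. By induction all derivatives do, and $P=0$.
\end{proof}

\begin{lemma}[Gaining one derivative]
\label{lem:norris}
Let $y$ be a lacunary trajectory in a closed ball $B$, and $n=\lceil1/\alpha\rceil$. Suppose $F:[0,T]\times B\to\R$ satisfies, for $t\le t'$,
\[
\|F(t)\|_{C^{n+1}(B)}\le L,\qquad
\|F(t')-F(t)\|_{C^1(B)}\le\int_t^{t'}\vartheta,\qquad\text{where }\|\vartheta\|\le L .
\]
Then $\|\nabla_zF(\cdot,y)\|\le C_L\|F(\cdot,y)\|^{1-\alpha}$.
\end{lemma}

\begin{proof}
Divide $[0,T]$ into $N$ intervals of length $\tau=T/N$. On one of them, $I=[t_0,t_0+\tau]$, let $P$ be the degree-$n$ Taylor polynomial of $F(t_0,\cdot)$ at $y(t_0)$. Put $b_I=\tau+\int_I\vartheta$. Since $|y(t)-y(t_0)|\le C\tau^\alpha$ and $\alpha n\ge1$,
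\[
|F(t,y(t))-P(y(t))|+|\nabla_zF(t,y(t))-\nabla P(y(t))|\le Cb_I\qquad(t\in I).
\]
Also $|\nabla P(y(t))|\le C\tau^{-\alpha}\sum_\beta\tau^{\alpha|\beta|}|\partial^\beta P(y(t_0))|$. Lemma~\ref{lem:rough} therefore gives
\[
\int_I|\nabla_zF(t,y(t))|^2\dd t\le C\tau^{-2\alpha}\Bigl(\int_I|F(t,y(t))|^2\dd t+\tau b_I^2\Bigr).
\]
By Cauchy--Schwarz, $\sum_I\tau b_I^2\le2\tau^2(T+L^2)$. With $D=\|F(\cdot,y)\|\le L\sqrt T$, we obtain
\[
\|\nabla_zF(\cdot,y)\|\le C\tau^{-\alpha}(D+\tau).
\]
Take $N=\lceil L\sqrt T/D\rceil$ if $D>0$, and let $N\to\infty$ if $D=0$.
\end{proof}

\begin{theorem}[Global H\"older stability]
\label{thm:holder}
Let Assumption~\ref{ass:jet} hold, and let $y$ be a lacunary trajectory in $B$. Suppose $D_aJ_k(y(t),a)$ has rank $m$ for all $t\in[0,T]$ and $a\in U$, as is always the case for $k=q$. Then for all $a,b\in\cA_m(U,R)$,
\[
\|a-b\|\le C\,\|\cG^y[a]-\cG^y[b]\|^{(1-\alpha)^k}.
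\]
\end{theorem}

\begin{proof}
Put $D=\|\cG^y[a]-\cG^y[b]\|$. Since $U$ is bounded, we may assume that $D$ is smaller than a fixed constant. Each function $\partial_z^\beta(g(z,a(t))-g(z,b(t)))$ satisfies the hypotheses of Lemma~\ref{lem:norris} with $\vartheta=C_\beta(|\dot a|+|\dot b|)$. By induction,
\begin{equation}
\label{eq:jets}
\|J_j(y,a)-J_j(y,b)\|\le C_jD^{(1-\alpha)^j}\qquad(j\ge0).
\end{equation}
Lemma~\ref{lem:jet} now gives $\|a-b\|\le CD^{(1-\alpha)^q}$. Since $\|f\|_\infty^2\le C\|f\|\,\|f\|_{H^1}$, the difference $a-b$ is uniformly small. By the rank hypothesis, compactness and Taylor's formula,
\[
|J_k(y,a)-J_k(y,b)|\ge c|a-b|-C|a-b|^2\ge\tfrac c2|a-b|
\]
at every time. Apply \eqref{eq:jets} with $j=k$.
\end{proof}

\subsection{Sharpness of the exponent}

We now show that all $k$ losses in this iteration occur. We build a slowly varying path whose sensor response differs from that of a constant path by at most $C\sigma^{(1-\alpha)^j}$ in its derivatives of order $j$. A feedback law corrects each order on its own time scale. The argument uses only the smoothness of $g$.

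\begin{theorem}[Lower bound for every H\"older trajectory]
\label{thm:sharp}
Let $k\ge1$, let $U$ have nonempty interior, and let $y:[0,T]\to\R^d$ be any $\alpha$-H\"older curve. Suppose $\rank D_aJ_{k-1}(y(t),a)<m$ for all $t$ and all interior points $a$ of $U$. Then, for all sufficiently small $\delta>0$,
\[
\omega(\cA_m(U,R),y,\delta)\ge c\,\delta^{(1-\alpha)^k}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: adapted coordinates.}
For $j<k$, the integers $n_j(t,a)=\rank D_aJ_j(y(t),a)$ are lower semicontinuous. Choose $(t_*,a_*)\in(0,T)\times\operatorname{int}U$ maximizing their sum. Then each $n_j$ is constant near $(t_*,a_*)$. Put
\[
f_\beta(z,a)=\partial_z^\beta\bigl(g(z,a)-g(z,a_*)\bigr).
\]
For $j=0,\dots,k-1$ in turn, select a possibly empty block $\Theta_j$ of functions $f_\beta$ with $|\beta|=j$. Do this so that, at $(y(t_*),a_*)$, the $a$-gradients of $\Theta_0,\dots,\Theta_j$ form a basis of the row space of $D_aJ_j$. Complete them by a block $\Theta_k$ of linear functions of $a-a_*$, so that $\Theta=(\Theta_0,\dots,\Theta_k)$ has invertible $a$-derivative there. The block $\Theta_k$ does not depend on $z$, and it is nonempty by the rank hypothesis. Note that $\Theta(z,a_*)=0$.

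The map $(z,a)\mapsto(z,\Theta(z,a))$ is a diffeomorphism from a small neighborhood of $(y(t_*),a_*)$ onto the product of a ball and a cube centered at $0$. Let $z=y(t)$ with $t$ near $t_*$, and let $|\beta|=j<k$. Since $n_j$ is constant, $\nabla_af_\beta$ lies in the span of the gradients of $\Theta_0,\dots,\Theta_j$. In the new coordinates, $f_\beta(z,\cdot)$ therefore depends only on these blocks, and it vanishes when they do.

Hence there are an interval $I_*=[t_-,t_+]$ around $t_*$ and a closed ball $U'\subset U$ centered at $a_*$ such that, on $y(I_*)\times U'$, the inverse of $D_a\Theta$ is bounded and
\begin{equation}
\label{eq:coords}
|a-a_*|\asymp|\Theta|,\qquad|f_\beta|\le C\sum_{i\le|\beta|}|\Theta_i|\quad(|\beta|<k).
\end{equation}
For $j<k$, expand $\Theta_j$ in $z$ around $y(t)$ to degree $k-j-1$. The remainder is $O(|z-y(t)|^{k-j}|a-a_*|)$. By \eqref{eq:coords}, for $t,t'\in I_*$ and $a\in U'$,
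\begin{equation}
\label{eq:shift}
|\Theta_j(y(t'),a)-\Theta_j(y(t),a)|\le C\sum_{n=1}^{k-j}|t'-t|^{\alpha n}\sum_{i\le j+n}|\Theta_i(y(t),a)| .
\end{equation}

\medskip\noindent\emph{Step 2: scales.}
Let $\eta,\sigma\in(0,1)$. The constants in the rest of the proof do not depend on them. Define
\[
\sigma_j=\sigma^{(1-\alpha)^j},\qquad\epsilon_j=\eta^{j+1}\sigma_j\qquad(0\le j\le k).
\]
Bernoulli's inequality $\alpha n+(1-\alpha)^n\ge1$ gives
\begin{equation}
\label{eq:bernoulli}
\sigma_j^{\alpha n}\epsilon_{j+n}\le\eta\,\epsilon_j\qquad(1\le n\le k-j).
\end{equation}
Fix a smooth $\zeta:I_*\to[0,1]$ that equals $1$ at both endpoints and $0$ on the middle third. Put $\chi(t)=\sigma^{\zeta(t)}\le1$, so that $|\dot\chi|\le C\log(1/\sigma)\chi$. For fixed $\eta$ and all sufficiently small $\sigma$,
\begin{equation}
\label{eq:small}
\sigma_j^\alpha\le\eta^{j+1}\quad(0\le j\le k),\qquad
\epsilon_0\le\dots\le\epsilon_k,\qquad
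\epsilon_k|\dot\chi|\le\eta\chi,
\end{equation}
and $\chi$ varies by a factor of at most $2$ on intervals of length $\sigma_k$.

\medskip\noindent\emph{Step 3: feedback.}
Fix a unit vector $\mathbf e$ in the target space of $\Theta_k$, and write $\theta_j(t)=\Theta_j(y(t),a(t))$. Define $a(t)$ by the differential equation
\[
D_a\Theta_j(y(t),a)\,\dot a=-\sigma_j^{-1}\Theta_j(y(t),a)\quad(j<k),
\qquad
D_a\Theta_k\,\dot a=\epsilon_k\dot\chi\,\mathbf e .
\]
The initial value is fixed by $\theta_j(t_-)=0$ for $j<k$ and $\theta_k(t_-)=\epsilon_k\sigma\mathbf e$. After solving for $\dot a$, the right side is continuous in $t$ and smooth in $a$. So a $C^1$ solution exists as long as it stays in $U'$, and it satisfies $\theta_k=\epsilon_k\chi\mathbf e$. We claim that it exists on all of $I_*$ and that
\begin{equation}
\label{eq:tube}
|\theta_j(t)|<\epsilon_j\chi(t)\qquad(j<k).
\end{equation}
While these inequalities hold, even non-strictly, \eqref{eq:coords} and \eqref{eq:small} give
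\begin{equation}
\label{eq:speed}
|a-a_*|\le C\epsilon_k\chi,\qquad|\dot a|\le C\eta\chi .
\end{equation}
In particular, for small $\sigma$ the solution stays away from the boundary of $U'$.

Suppose \eqref{eq:tube} first fails at time $t_1$, in block $j$. Put $t_0=\max\{t_-,t_1-\sigma_j\}$, and freeze the sensor by setting $v(t)=\Theta_j(y(t_0),a(t))$ on $[t_0,t_1]$. By \eqref{eq:shift}, \eqref{eq:bernoulli} and \eqref{eq:small},
\[
|v-\theta_j|\le C\eta\epsilon_j\chi .
\]
The differential equation and \eqref{eq:speed} give $|\dot v+\sigma_j^{-1}\theta_j|\le C\sigma_j^\alpha|\dot a|\le C\sigma_j^\alpha\eta\chi$. Since $\sigma_j^{1+\alpha}\le\epsilon_j$, we conclude that
\[
|\sigma_j\dot v+v|\le C\eta\epsilon_j\chi(t_1)\qquad\text{on }[t_0,t_1].
\]
Variation of constants yields
\[
|\theta_j(t_1)|\le e^{-(t_1-t_0)/\sigma_j}|\theta_j(t_0)|+C\eta\epsilon_j\chi(t_1).
\]
Either $t_0=t_-$ and $\theta_j(t_0)=0$, or $t_1-t_0=\sigma_j$ and $|\theta_j(t_0)|\le2\epsilon_j\chi(t_1)$. In both cases $|\theta_j(t_1)|\le(2e^{-1}+C\eta)\epsilon_j\chi(t_1)$. For small $\eta$ the factor is less than $1$, a contradiction. This proves the claim.

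\medskip\noindent\emph{Step 4: conclusion.}
Extend $a$ by its endpoint values outside $I_*$. Fix $\eta$ so small that Step 3 applies and \eqref{eq:speed} gives $\|\dot a\|\le R$. On $I_*$ the data of $a$ and $a_*$ differ by $|f_0(y,a)|\le C|\theta_0|\le C\sigma$. Outside $I_*$ they differ by at most $C|a-a_*|\le C\sigma$, because $\chi(t_\pm)=\sigma$. On the middle third of $I_*$,
\[
|a-a_*|\ge c|\theta_k|=c\,\eta^{k+1}\sigma^{(1-\alpha)^k}.
\]
Take $\sigma$ to be a small fixed multiple of $\delta$.
\end{proof}

\begin{corollary}[The optimal stability exponent]
\label{cor:exponent}
Let Assumption~\ref{ass:jet} hold, let $m\ge2$, and let $U$ have nonempty interior.
\begin{enumerate}
\item[(i)] Suppose $\binom{q-1+d}{d}<m$. Then the best H\"older stability exponent on $\cA_m(U,R)$, over all $\alpha$-H\"older trajectories, is exactly $(1-\alpha)^q$.
\item[(ii)] In general, let $k$ be the least integer for which $D_aJ_k$ has rank $m$ at some point $(z',a')\in B\times\operatorname{int}U$. Let $U'$ be a sufficiently small closed ball around $a'$. Then the best exponent on $\cA_m(U',R)$, over all $\alpha$-H\"older trajectories in $B$, is exactly $(1-\alpha)^k$.
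\end{enumerate}
In both cases a lacunary trajectory attains it.
\end{corollary}

\begin{proof}
In (i), the map $J_{q-1}$ has fewer than $m$ components, so Theorems~\ref{thm:holder} and~\ref{thm:sharp} both apply with $k=q$. In (ii), we have $1\le k\le q$, and full rank persists near $(z',a')$. Apply Theorem~\ref{thm:holder} on $U'$ to a lacunary trajectory in $B$ close to $z'$. Theorem~\ref{thm:sharp} applies by the minimality of $k$.
\end{proof}

\subsection{Example: polynomial exponential families}

Let $d\ge2$, and let $\phi$ be a basis of the mean-zero polynomials of degree at most $q$, where $q\ge1$. Assumption~\ref{ass:jet} holds at every point, and
\[
m=\binom{q+d}{d}-1>\binom{q-1+d}{d}.
\]
By Corollary~\ref{cor:exponent}(i), one narrow sensor confined to an arbitrarily small ball determines all $m$ coefficient functions on $[0,T]$, and the optimal exponent is $(1-\alpha)^q$. For the two-parameter example of \citet[Section 5.6]{MdH} the exponent is $1-\alpha$. For truncated Gaussian laws with unknown time-dependent mean and covariance it is $(1-\alpha)^2$, in every dimension $d\ge2$.

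\subsection{Interpretation}

A perturbation can hide from a single sensor only by following its motion. Against a sensor with $\|\dot y\|\le V$, a perturbation of amplitude about $1/V$ can afford to follow, which explains Theorem~\ref{thm:reduced-minimax}. Against the sensor of Theorem~\ref{thm:exact}, no nonzero perturbation can. Against an $\alpha$-H\"older sensor, a perturbation can follow down to a certain time scale. Doing so once for each spatial derivative produces the exponent $(1-\alpha)^k$.

Three questions remain open here. We have not tracked how the constants in Sections~\ref{sec:reduced} and~\ref{sec:exact} depend on $m$. Theorem~\ref{thm:exact} gives uniqueness along a curve of finite length, but no rate of stability. Finally, for families outside Corollary~\ref{cor:exponent}(i), the exponents in Theorems~\ref{thm:holder} and~\ref{thm:sharp} may differ on large parameter sets.

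\begin{thebibliography}{99}

\bibitem[Adams and Fournier(2003)]{AF}
R.~A. Adams and J.~J.~F. Fournier.
\emph{Sobolev Spaces}. Second edition, Academic Press, 2003.

\bibitem[Aigner and D\"ur(2025)]{AD}
P.~Aigner and W.~D\"ur.
On the power of moving quantum sensors: fully flexible and noise-resilient sensing.
arXiv:2512.15876, 2025.

\bibitem[Bahouri et~al.(2011)]{BCD}
H.~Bahouri, J.-Y. Chemin, and R.~Danchin.
\emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer, 2011.

\bibitem[Cass et~al.(2015)]{CHLT}
T.~Cass, M.~Hairer, C.~Litterer, and S.~Tindel.
Smoothness of the density for solutions to Gaussian rough differential equations.
\emph{Ann. Probab.}, 43:188--239, 2015.

\bibitem[Dupont and Scott(1980)]{DS}
T.~Dupont and R.~Scott.
Polynomial approximation of functions in Sobolev spaces.
\emph{Math. Comp.}, 34:441--463, 1980.

\bibitem[Friz and Shekhar(2012)]{FS}
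P.~Friz and A.~Shekhar.
Doob--Meyer for rough paths.
arXiv:1205.2505, 2012.

\bibitem[Gr\"ochenig et~al.(2015)]{GRUV}
K.~Gr\"ochenig, J.~L. Romero, J.~Unnikrishnan, and M.~Vetterli.
On minimal trajectories for mobile sampling of bandlimited fields.
\emph{Appl. Comput. Harmon. Anal.}, 39:487--510, 2015.

\bibitem[Hairer and Pillai(2013)]{HP}
M.~Hairer and N.~S. Pillai.
Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths.
\emph{Ann. Probab.}, 41:2544--2598, 2013.

\bibitem[Jerison and Kenig(1982)]{JK}
D.~S. Jerison and C.~E. Kenig.
Boundary behavior of harmonic functions in non-tangentially accessible domains.
\emph{Adv. Math.}, 46:80--147, 1982.

\bibitem[Johnsen(2010)]{Johnsen}
J.~Johnsen.
Simple proofs of nowhere-differentiability for Weierstrass's function and cases of slow growth.
\emph{J. Fourier Anal. Appl.}, 16:17--33, 2010.

\bibitem[Lions and Magenes(1972)]{LM}
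J.-L. Lions and E.~Magenes.
\emph{Non-Homogeneous Boundary Value Problems and Applications}, volume~I. Springer, 1972.

\bibitem[Micchelli and Rivlin(1977)]{MR}
C.~A. Micchelli and T.~J. Rivlin.
A survey of optimal recovery.
In \emph{Optimal Estimation in Approximation Theory}, pages 1--54. Plenum, 1977.

\bibitem[Mis and de~Hoop(2026)]{MdH}
S.~D. Mis and M.~V. de~Hoop.
Measure flow path recovery in Bayes Hilbert spaces.
arXiv:2603.20329, 2026.

\bibitem[Mula et~al.(2023)]{MPV1}
O.~Mula, C.~Pagliantini, and F.~Vismara.
Dynamical approximation and sensor placement for filtering problems.
arXiv:2312.12353, 2023.

\bibitem[Mula et~al.(2026)]{MPV2}
O.~Mula, C.~Pagliantini, and F.~Vismara.
Symplectic filtering of Hamiltonian dynamics with moving sensors.
arXiv:2609.35647, 2026.

\bibitem[Narcowich et~al.(2005)]{NWW}
F.~J. Narcowich, J.~D. Ward, and H.~Wendland.
Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting.
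\emph{Math. Comp.}, 74:743--763, 2005.

\bibitem[Novak and Triebel(2006)]{NT}
E.~Novak and H.~Triebel.
Function spaces in Lipschitz domains and optimal rates of convergence for sampling.
\emph{Constr. Approx.}, 23:325--350, 2006.

\bibitem[Stein(1970)]{Stein}
E.~M. Stein.
\emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem[Unnikrishnan and Vetterli(2013)]{UV}
J.~Unnikrishnan and M.~Vetterli.
Sampling and reconstruction of spatial fields using mobile sensors.
\emph{IEEE Trans. Signal Process.}, 61:2328--2340, 2013.

\end{thebibliography}

\end{document}
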